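# How Many Lotteries Does the Werewolf Game Need? A Theoretical Study

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Werewolf Game without a prophet, the standard strategy of the citizens holds a public lottery every day to decide whom to vote out. We ask how many of these lotteries are necessary. We use the rules of Wang (2024), under which eliminated players' roles stay hidden and the werewolves may kill any living player, including one of their own. Suppose that there are $n$ players and that the number of werewolves is of the critical order $\sqrt n$. Then $\log^* n+C(\varepsilon)$ lotteries bring the citizens within $\varepsilon$ of their optimal winning probability, while with $\log^* n-\omega(1)$ lotteries their winning probability tends to zero under every strategy. For a fixed budget of $k\ge1$ lotteries, their winning probability stays bounded away from zero exactly when the number of werewolves is $O\big(\sqrt n/(\log^{(k-1)}n)^{\delta}\big)$ for some $\delta>0$, where $\log^{(j)}$ is the $j$-fold logarithm. In particular, one lottery raises the number of werewolves that can be withstood from $O(1)$ to $n^{1/2-\delta}$.

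## 1 Introduction

### 1.1 Game Description

The *Werewolf Game*, or *Mafia Game*, sets an informed minority against an uninformed majority. The werewolves kill one player each night, and everyone votes one player out each day.

Without a prophet the citizens have no evidence to act on, so they vote out a random player. *Wang* (2024) stresses that this choice must be verifiable and enforces it with the *modulus mechanism*: all players announce a number simultaneously, and the sum determines the victim. A game with $n$ players can use about $n/2$ such lotteries.

Since the roles are already assigned at random, one may wonder why further lotteries are needed. The reason is that werewolves who can foresee the votes can steer them through their night kills. We therefore ask:

> *How many lotteries must the citizens hold to obtain what the daily lottery gives them?*

For about $\sqrt n$ werewolves, the answer is the iterated logarithm $\log^* n$, up to an additive constant that depends on the accuracy required.

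### 1.2 Literature Review

Three lines of research bear on this question.

1. **Probability and Game Theory.** *Braverman* et al. (2008) introduced the modulus mechanism for this game, justified it by letting the werewolves imitate citizens, and showed that the critical number of werewolves is of order $\sqrt n$. *Yao* (2008) refined their bounds, and *Migdał* (2010) solved the recursion for the winning probability. *Wang* (2024) kept eliminated roles hidden, considered self-killing, and corrected the recursion for the "all-in strategy", in which the werewolves force tied votes. *Knight* (2026) proposed deterministic votes that produce a complete tie, so that the tie-break serves as the daily lottery. He also noted that the minority can plan its kills around a fixed voting order. The strategies recommended in all these works use fresh randomness every day.

2. **Random Selection Protocols.** *Russell* and *Zuckerman* (2001) and *Feige* (1999) elect a leader in $\log^* n+O(1)$ rounds despite a dishonest minority. *Sanghvi* and *Vadhan* (2008) proved upper and lower bounds of order $\log^* n$ for two-party random selection. Their models have no adversarial eliminations between the random steps. We borrow the idea of repeatedly shrinking the population to polylogarithmic size. Our voting rule also resembles Feige's lightest-bin rule and the box game of *Chvátal* and *Erdős* (1978).

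3. **Thresholds for Random Sets.** Our lower bound uses the expectation-threshold theorem of *Park* and *Pham* (2024), together with weighted families of sets in the style of *Erdős* and *Selfridge* (1973).

To our knowledge, the game with a limited number of lotteries has not been studied. We make two contributions. First, we give a deterministic "sieve strategy" that removes randomly placed werewolves almost as fast as the daily lottery, until only polylogarithmically many remain. Second, we prove that no strategy can space its lotteries much further apart than the sieve does. Section 2.2 states the results precisely.

## 2 Background of the Werewolf Game

### 2.1 Role Assignment and Gameplay Process

There are $n$ players in numbered seats. A uniformly random set of $m$ players, $1\le m<n$, are werewolves. They know one another and act as a single decision maker. The others are citizens, who know only their own roles.

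Each round has two phases.

- **Night.** The werewolves eliminate any one living player, possibly a werewolf.
- **Day.** The living players simultaneously announce natural numbers. They then simultaneously cast public votes, and self-votes are allowed. A player with the most votes is eliminated, with ties broken uniformly at random.

Roles are never revealed, and the citizens have no private communication. A group wins when the other is extinct. If the werewolves are ever more than half of the living players, they can win by acting as a bloc.

### 2.2 Lottery Budget

A *citizens' strategy* $\sigma$ prescribes, for every seat and every public history, the distribution of that seat's next announcement or vote. Different seats randomize independently.

A *rehearsal* of $\sigma$ is a run in which every seat follows $\sigma$ by day, the night victims are chosen arbitrarily, and play continues until one player remains. A *position* is a public history, at nightfall or daybreak, that can occur in a rehearsal.

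A day of a rehearsal is a *lottery day* if its public record (announcements, votes and victim) is not determined by the position at daybreak. This covers the modulus mechanism, private random votes and deliberate ties. The strategy has *budget* $k$ if no rehearsal contains more than $k$ lottery days. The initial role assignment is not counted.

Let $u_k(n,m)$ be the supremum, over strategies with budget $k$, of the winning probability that the citizens can guarantee against all werewolf strategies. Write $u_\infty$ for an unlimited budget. Logarithms are natural unless a base is shown. Define

$$
\ell_0(x)=x,\qquad \ell_{k+1}(x)=\max\{1,\log \ell_k(x)\},\qquad \log^*x=\min\{k:\ell_k(x)=1\},
$$

$$
L=L(n,m)=\log\left(e+\frac{\sqrt n}{m}\right).
$$

Our main results are the following.

**Claim 1.**

(a) *For every $A\ge1$ there is $c>0$ such that $u_k(n,m)\ge c$ whenever $k\ge1$, $n\ge2m+2$, $m\le A\sqrt n$ and $\ell_k(n)\le AL$.*

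(b) *For every $\varepsilon>0$ there is $A$ such that $u_k(n,m)\le\varepsilon$ whenever $k\ge1$ and $\ell_k(n)\ge AL$, and such that $u_\infty(n,m)\le\varepsilon$ whenever $m\ge A\sqrt n$.*

**Claim 2.** *For every $\varepsilon>0$ there is $C$ such that, for all $n$ and $m$,*

$$
u_k(n,m)\ge u_\infty(n,m)-\varepsilon\qquad\text{whenever }k\ge\log^*n+C.
$$

The constants in Claim 1 do not depend on $k$. The last assertion of Claim 1(b) is the known $\sqrt n$ bound of *Braverman* et al. (2008), included for completeness.

## 3 Game without a Lottery

Fix $\sigma$. For a position $h$, let $F(h)$ be the set of living players. For $W\subseteq F(h)$, let $V_h(W)$ be the werewolves' optimal winning probability against $\sigma$ from $h$ when $W$ is the set of living werewolves. We use three properties.

- **(V1)** $V_h(W)$ is increasing in $W$, because additional werewolves can behave, and be treated, as citizens.
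- **(V2)** $V_h(\emptyset)=0$, and $V_h(W)=1$ if $|W|>|F(h)|/2$.
- **(V3)** $V_h(W)\ge \mathbb E\,V_{h'}(W\cap F(h'))$, where $h'$ follows $h$ by a night with any chosen victim or by a day of the rehearsal. Indeed, the werewolves may kill anyone, and they may follow $\sigma$ by day.

**Claim 3.** *Let $h$ be a nightfall position with $N$ living players after which no lottery day can occur. Then there is a set $S(h)\subseteq F(h)$ with $|S(h)|>N/2$ such that $V_h(W)=1$ whenever $W$ meets $S(h)$. Moreover,*

$$
\binom{\lfloor n/2\rfloor-1}{m}\Big/\binom nm\ \le\ u_0(n,m)\ \le\ \binom{\lceil n/2\rceil-1}{m}\Big/\binom nm\ \le\ 2^{-m}. \tag{1}
$$

**Proof.** Let $S(h)$ be the set of players who are the last survivor of some rehearsal continuing $h$. By (V2) and (V3), $V_h(W)=1$ if $W$ meets $S(h)$.

Consider the rehearsal in which a member of $S(h)$ is killed every night. This is always possible, since the eventual survivor belongs to $S(h)$. Its $\lfloor N/2\rfloor$ night victims and its survivor all lie in $S(h)$. Hence $|S(h)|\ge\lfloor N/2\rfloor+1$, which also gives the upper bound in (1).

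For the lower bound, the citizens always vote for the lowest-numbered living player. Suppose that all werewolves sit in the first $\lfloor n/2\rfloor-1$ seats. If the game reaches day $d$, at most $\lfloor n/2\rfloor-d$ of the $n-2d+1$ living players are werewolves. The citizens therefore keep a strict majority and win. ∎

## 4 Game with Lotteries

From now on, to *hold a lottery* among $X$ living players means the following. Each citizen announces a uniform number in $\{0,\dots,X!-1\}$, and the sum of all announcements modulo $X!$ selects an ordered list of the living players. The list is uniform whatever the werewolves announce, and it can be used in that day's vote. On other days the citizens announce $0$.

### 4.1 Game under Daily Lotteries

The werewolves' winning probability under the "random strategy+" of *Wang* (2024) is

$$
w(n,m)=\begin{cases}
0,& m=0,\\
1,& m\ge1,\ 2m\ge n,\\
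1-2^{-(m+1)},& n=2m+1\ge5,\\
\frac{n-1-m}{n-1}\,w(n-2,m)+\frac{m}{n-1}\,w(n-2,m-1),&\text{otherwise.}
\end{cases}\tag{2}
$$

**Claim 4.**

(a) *From a daybreak with $N-1$ living players, at most $M$ of them werewolves, a strategy with daily lotteries that does not depend on $M$ wins with probability at least $1-w(N,M)$. Also, $u_\infty(n,m)=1-w(n,m)$.*

(b) *Let $4\le N\le n$ with $N\equiv n\pmod 2$. If $m=\lambda\sqrt{n-1}$ and $M\le(\lambda+\delta)\sqrt{N-1}$ with $\delta\ge0$, then*

$$
w(N,M)\le w(n,m)+\sqrt5\left(\delta+2\sqrt\lambda\,N^{-1/4}+2\lambda^2N^{-1/2}\right).
$$

The value in part (a) is due to *Wang* (2024). Both parts are proved in the Appendix.

### 4.2 The Sieve Strategy

Night kills make some parts of a list cheap to vote out, but they do not add werewolves to the other parts. The sieve exploits this by always clearing the cheapest part.

Fix a list of $N\ge3$ players that contains everyone alive, and a parameter $0<t\le\log N$. Put

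$$
K=\left\lceil \frac{6\log N}{t}\right\rceil,\qquad J=\lceil\log_4N\rceil .
$$

Place the $i$-th listed player at the point $(i-1)/N$. The *cells of depth $d$* are the $K2^d$ equal half-open subintervals of $[0,1)$. Initially the $K$ cells of depth $0$ are *active*. Stage $d=1,\dots,J$ proceeds as follows.

1. Replace each active cell by its two halves, so that $2K$ cells are active.
2. Select the active cell with the fewest living players, taking the leftmost in case of a tie. Each day, designate its first living member. Deactivate the cell as soon as it is found empty at daybreak. Deactivation does not use a day.
3. Repeat step 2 until $K$ cells remain active.

After stage $J$, designate the first living player on the list. All citizens vote for the designated player. The sieve uses no lottery.

**Claim 5.** *Start the sieve at a daybreak with $X_0\le N$ living players. Suppose that the listed werewolves, dead or alive, occupy a uniformly random set of $M\le\lambda\sqrt{X_0}$ places. With probability at least $1-1/N$, the following holds whatever the werewolves do. At every daybreak before which every vote of the sieve has eliminated the designated player, the number of living werewolves is at most*

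$$
e^{2t}\lambda\sqrt X+56\left(\frac{\log N}{t}\right)^2, \tag{3}
$$

*where $X$ is the number of living players.*

**Proof.** A cell of depth $d$ contains at most $N/(K2^d)+1$ listed players. Set one of them aside. The number $\zeta$ of werewolves among the others is hypergeometric with mean at most $\mu=M/(K2^d)$.

The expectation of a convex function of a hypergeometric variable is at most that for the corresponding binomial variable (*Hoeffding* (1963), Theorem 4). Hence $\mathbb E e^{t\zeta}\le\exp(\mu(e^t-1))\le\exp(\mu te^t)$, and

$$
\mathbb P\left(\zeta\ge e^t\mu+\frac{3\log N}{t}\right)\le N^{-3}.
$$

There are at most $NJ\le N^2$ nonempty cells of depths $1,\dots,J$. So, with probability at least $1-1/N$, every cell of each such depth $d$ contains at most

$$
\frac{e^tM}{K2^d}+\frac{4\log N}{t} \tag{4}
$$

werewolves. The rest of the argument is deterministic.

The active cells contain all living players. If a cell is selected among $c$ active cells when $X$ players are alive, clearing it takes at most $X/c$ rounds. At least $X(1-2/c)$ players then remain. For $K<c\le2K$,

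$$
\prod_{i=c}^{2K}\left(1-\frac2i\right)=\frac{(c-1)(c-2)}{2K(2K-1)}\ge\left(\frac{c}{2K}\right)^2\left(1-\frac3K\right).
$$

In particular, a full stage leaves at least a fraction $\frac14(1-3/K)$ of the population.

Consider a daybreak in stage $d$ with $c$ active cells, whose total length is $\theta=c/(K2^d)$. The preceding bounds give

$$
\frac X{X_0}\ge\theta^2\left(1-\frac3K\right)^d .
$$

Since $K\ge6$ and $J\le2\log N$, we have $(1-3/K)^{-d/2}\le e^{3J/K}\le e^t$. Thus $\theta\le e^t\sqrt{X/X_0}$. This also holds after stage $J$, when $\theta=2^{-J}\le N^{-1/2}$.

Summing (4) over the active cells bounds the number of werewolves by $e^tM\theta+8K(\log N)/t$. As $K\le7(\log N)/t$, this is at most (3). ∎

As long as (3) is smaller than $X/2$, the citizens have a strict majority. The condition on the votes then holds by induction over the days.

### 4.3 Timing of the Lotteries

The citizens hold a lottery shortly before the additive term in (3) begins to matter, and then restart the sieve on the new list.

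**Claim 6.** *For all $A\ge1$ and $0<\varepsilon<1$ there is $Q_0$ with the following property. Let $m/\sqrt{n-1}\le\lambda\le A$, let $j\ge1$, and let $Q$ be an integer with*

$$
n>Q\ge\max\{Q_0,\ \lambda^{-4},\ \ell_j(n)^{40}\}.
$$

*Using at most $j-1$ lotteries, the citizens can ensure with probability at least $1-\varepsilon$ that they either win or reach the first daybreak with $X\le Q$ living players with at most $(1+\varepsilon)\lambda\sqrt X<X/2$ werewolves alive.*

**Proof.** Phase $0$ starts on the first day and uses the seating list, of length $N_0=n$. In phase $i$, the citizens run the sieve on a list of length $N_i$ with $t=1/\log N_i$. The phase ends at the first daybreak with at most $\max\{Q,(\log N_i)^{20}\}$ living players. Call their number $N_{i+1}$. If $N_{i+1}\le Q$, stop. Otherwise hold a lottery to obtain the list for phase $i+1$. Throughout, $Q_0\ge40^{40}$ is sufficiently large.

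*Number of lotteries.* We show by induction that $N_i>Q$ implies $N_i\le\ell_i(n)^{40}$. This is clear for $i=0$. If $N_{i+1}>Q$, then

$$
N_{i+1}\le(\log N_i)^{20}\le(40\,\ell_{i+1}(n))^{20}\le\max\{40,\ell_{i+1}(n)\}^{40},
$$

and $N_{i+1}>40^{40}$ completes the step. Hence phase $j$ never starts, and at most $j-1$ lotteries are held.

*Number of werewolves.* At every daybreak of phase $i$, including the last, $X\ge\frac12\max\{Q,(\log N_i)^{20}\}$. Since $Q\ge\lambda^{-4}$, this gives $\lambda\sqrt X\ge\frac12(\log N_i)^5$.

Suppose that the hypothesis of Claim 5 holds in phase $i$ with parameter $\lambda_i\ge\lambda$, as it does for $\lambda_0=\lambda$. Then (3) is at most $\lambda_{i+1}\sqrt X$, where

$$
\lambda_{i+1}=\lambda_i\left(1+\frac{115}{\log N_i}\right).
$$

From one phase to the next, $\log N_i$ is at least halved. Summing over the phases played,

$$
\sum_i\frac1{\log N_i}\le\frac2{\log Q},\qquad \sum_i\frac1{N_i}\le\frac2Q .
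$$

For large $Q_0$, all the $\lambda_i$ are therefore at most $(1+\varepsilon)\lambda$, and the total failure probability is at most $\varepsilon$. Finally, $(1+\varepsilon)A\sqrt X<X/2$ for $X\ge Q_0-1$, so the citizens keep their strict majority. ∎

**Proof of Claim 1(a).** Constants here depend only on $A$. Let $\lambda=m/\sqrt{n-1}\le2A$. Take $Q_0$ from Claim 6 with parameters $2A$ and $1/2$, and set

$$
Q=\left\lceil\max\{Q_0,\lambda^{-4},\ell_{k-1}(n)^{40}\}\right\rceil .
$$

Since $\log(1/\lambda)\le L$ and $\log\ell_{k-1}(n)\le AL$, we have $\log Q\le C_1L$.

If $n\le Q$, which always holds when $k=1$, take the seating list on the first day. Otherwise apply Claim 6 with $j=k-1$ and then hold a lottery. In either case at most $k-1$ lotteries have been used. With probability at least $1/2$, the citizens have either won, or hold a strict majority and a list of length $N\le Q$ to which Claim 5 applies with parameter $2\lambda$.

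Run the sieve with $t=\min\{L/2,\log N\}$. Then

$$
2\lambda e^{2t}\le2\lambda\left(e+\frac{\sqrt n}{m}\right)\le14A,\qquad \frac{\log N}{t}\le\max\{1,2C_1\}.
$$

So (3) is at most $14A\sqrt X+C_2$, which is less than $X/2$ for all $X\ge X_1$, where $X_1$ is an integer constant. Stop at the first daybreak with at most $X_1+1$ living players, possibly at once. With probability at least $2/3$, the citizens have won or still have a strict majority.

Now hold the last lottery and vote in the order of its list. With probability at least $2^{-(X_1+1)}$, the werewolves come first on the list. Each round then removes a werewolf and at most one citizen, so the citizens win. Thus $u_k(n,m)\ge\frac13\,2^{-(X_1+1)}$. ∎

**Proof of Claim 2.** Let $0<\varepsilon<1$ and $\lambda=m/\sqrt{n-1}$. By the last assertion of Claim 1(b), proved independently in Section 4.4, we may assume $\lambda+1\le A$ for a constant $A=A(\varepsilon)$. Choose a large constant $Q=Q(\varepsilon)\ge\varepsilon^{-4}$. If $n\le Q$, use daily lotteries.

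Otherwise apply Claim 6 with $\lambda+\varepsilon$ in place of $\lambda$, accuracy $\varepsilon/A$, and $j=\log^*n$. With probability at least $1-\varepsilon$, the citizens win or reach a daybreak with $X\in\{Q-1,Q\}$ players and at most $(\lambda+2\varepsilon)\sqrt X$ werewolves. From there they use daily lotteries.

The number $N=X+1$ has the parity of $n$. By Claim 4, for large $Q$ the citizens now win with probability at least $u_\infty(n,m)-5\varepsilon$. The total loss is at most $6\varepsilon$, and at most $\log^*n+Q$ lotteries are used. Rescaling $\varepsilon$ finishes the proof. ∎

### 4.4 The Werewolves' Response

We now fix an arbitrary citizens' strategy $\sigma$. Its lottery days may depend on the night kills in any way.

It is convenient to randomize the number of werewolves. Among $N\ge2$ players, a *$\lambda$-pack* is a random set containing each player independently with probability

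$$
1-\exp\left(-\frac{\lambda\sqrt{N-1}}N\right).
$$

Equivalently, it is the set of occupied boxes when a Poisson number of balls, with mean $\lambda\sqrt{N-1}$, is thrown into $N$ boxes. For a nightfall position $h$ and a $\lambda$-pack $W$ in $F(h)$, define

$$
D(h,\lambda)=1-\mathbb E\,V_h(W).
$$

By (V1), $D(h,\lambda)$ is nonincreasing in $\lambda$.

**Claim 7.** *Let $h$ be a nightfall position with $N\ge4$ living players, and let $h'$ be the next nightfall position of the rehearsal.*

(a) *If the night victim is uniformly random, then $D(h,\lambda)\le\mathbb E\,D(h',\lambda)$.*

(b) *For any prescribed night victim, $D(h,\lambda)\le\mathbb E\,D\big(h',\frac{N-2}N\lambda\big)$.*

**Proof.** For (a), throw the same Poisson number of balls into $N$ boxes and into $N-1$ boxes. Let $\xi$ and $\xi'$ be the numbers of occupied boxes. If both experiments have $i$ occupied boxes, the next ball finds an empty box with probabilities $1-i/N\ge1-i/(N-1)$. So the experiments can be coupled with $\xi'\le\xi$.

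Order the living players uniformly at random. Let $W$ be the first $\xi$ players, $W'$ the first $\xi'$ players, and $x$ the last player. Then $W$ is a $\lambda$-pack, $x$ is uniform, and $W'\subseteq W\setminus\{x\}$. Given $x$, the set $W'$ contains each other player independently with probability $1-\exp(-\lambda/\sqrt{N-1})$.

Kill $x$ and play a day of the rehearsal, which is independent of $W'$ given $x$. Since

$$
\frac1{\sqrt{N-1}}\ge\frac{\sqrt{N-3}}{N-2}, \tag{5}
$$

the survivors of $W'$, given $h'$, stochastically contain a $\lambda$-pack. Now apply (V1) and (V3).

For (b), apply (V1) and (V3) to $W$ itself, using $\frac{\sqrt{N-1}}N\ge\frac{N-2}N\cdot\frac{\sqrt{N-3}}{N-2}$. ∎

The next claim is the core of the lower bound. Before the population becomes very small, the werewolves can either make the citizens spend a lottery at almost no cost, or win with probability close to one.

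Let $\delta_j(T,\lambda)$ be the supremum of $D(h,\lambda)$ over nightfall positions with at least $T$ living players after which at most $j$ lottery days can occur. An empty supremum is $0$.

**Claim 8.** *There is an absolute constant $b_0$ with the following property. Let $b\ge b_0$ be odd, let $T\ge b$ and $j\ge1$ be integers, and let $0<\lambda\le1$. If $T=b$ or $j=1$, then*

$$
\delta_j\big((T/\lambda)^{b^3},\lambda\big)\le\frac1b+\delta_{j-1}\big(T,(1-1/b)\lambda\big).
$$

We prove Claim 8 in the Appendix.

**Proof of Claim 1(b).** Let $h_0$ be the initial position. If $\lambda\le m/(2\sqrt n)$, the size of a $\lambda$-pack is dominated by a Poisson variable of mean $m/2$. By Chebyshev's inequality it exceeds $m$ with probability at most $2/m$. By (V1), the winning probability that $\sigma$ guarantees is therefore at most

$$
D(h_0,\lambda)+\frac2m . \tag{6}
$$

First suppose $m\ge A\sqrt n$, and take $\lambda=A/2$. Apply Claim 7(a) until two or three players remain. A $\lambda$-pack contains all of them except with probability at most $3e^{-\lambda/3}$. Hence $u_\infty(n,m)\le3e^{-A/6}+2/A$, which proves the last assertion.

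Now let $\sigma$ have budget $k\ge1$. Put $\lambda=\min\{1,m/(2\sqrt n)\}$ and fix an odd $b\ge\max\{b_0,11,4/\varepsilon\}$. Let $T_0$ be the least odd integer that is at least $(b/\lambda)^2+1$. Set $b_1=b$, and $b_j=T_{j-1}$ for $j\ge2$. For $j\ge1$, let $T_j$ be the least odd integer that is at least

$$
(2T_{j-1}/\lambda)^{b_j^3}.
$$

Finally, put $\lambda_0=\lambda/2$ and $\lambda_j=\lambda_{j-1}/(1-1/b_j)$. Since $b_{j+1}\ge2b_j$, we have $\sum_j1/b_j\le2/b$, so $\lambda/2\le\lambda_j\le\lambda$ for all $j$.

Claim 3 gives

$$
\delta_0(T_0,\lambda_0)\le\exp\left(-\tfrac12\lambda_0\sqrt{T_0-1}\right)\le e^{-b/4}\le\frac1b .
$$

Claim 8, applied with $b_j$, $T_{j-1}$ and $\lambda_j$, gives

$$
\delta_j(T_j,\lambda_j)\le\frac1{b_j}+\delta_{j-1}(T_{j-1},\lambda_{j-1}).
$$

So if $n\ge T_k$, then $D(h_0,\lambda)\le3/b$. In that case we also have $m\ge2\lambda\sqrt{T_0}\ge2b$, and (6) is at most $4/b\le\varepsilon$.

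It remains to bound $T_k$. For $j\ge2$ we have $T_{j-1}\ge2/\lambda$. This gives $T_j\le\exp(T_{j-1}^4)$, and hence $T_j^5\le\exp(T_{j-1}^5)$. Therefore

$$
\ell_k(T_k)\le5\log T_1\le C_b\log(e/\lambda)\le3C_bL,
$$

where $C_b$ depends only on $b$. If $A>3C_b$, then $\ell_k(n)\ge AL$ forces $n>T_k$. ∎

### 4.5 Example

Let $n\to\infty$ with $n\ge2m+2$. Claims 1 and 3 give the following table.

**Table 1.** Number of werewolves that the citizens can withstand

| Budget | $\liminf u_k(n,m)>0$ if and only if |
|---|---|
| $k=0$ | $m=O(1)$ |
| $k=1$ | $m=O(n^{1/2-\delta})$ for some $\delta>0$ |
| $k=2$ | $m=O(\sqrt n/(\log n)^{\delta})$ for some $\delta>0$ |
| $k=3$ | $m=O(\sqrt n/(\log\log n)^{\delta})$ for some $\delta>0$ |
| fixed $k\ge1$ | $m=O(\sqrt n/\ell_{k-1}(n)^{\delta})$ for some $\delta>0$ |
| $k\ge\log^*n-O(1)$ | $m=O(\sqrt n)$ |

In the critical case $m=\Theta(\sqrt n)$, the quantity $L$ is bounded. If $k-\log^*n\to-\infty$, then $\ell_k(n)\to\infty$ and $u_k(n,m)\to0$. If $k-\log^*n\to+\infty$, then Claims 2 and 4 give $u_k(n,m)=1-w(n,m)-o(1)$.

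## 5 Conclusion

Under the rules of Section 2, almost all of the daily lotteries are dispensable. Against $\Theta(\sqrt n)$ werewolves, the citizens' winning probability rises from nearly zero to nearly its unrestricted value within a bounded window around $\log^*n$ lotteries. The constants in our proofs are very large, so the results describe large games and do not give advice for a table of twelve.

Three questions remain open.

1. **Absence of Self-Killing.** Our citizens' strategies also work when self-killing is forbidden, but the lower bound uses it through (V3). *Wang* (2024) shows that self-killing does not help against the daily lottery. Does it help against a limited budget?

2. **Number of Random Bits.** We count lottery days without regard to their size. How many fair random bits are needed in total?

3. **Limiting Values.** For $m=\lfloor n^\alpha\rfloor$ with $0<\alpha<1/2$, does $u_1(n,m)$ converge along each parity class of $n$, and to what function of $\alpha$?

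## Appendix

### Proof of Claim 4

*Increments of $w$.* Inspection of (2) shows that, for $N\ge6$, its last line holds for all $0\le M\le N-1$. So $\Delta(N,M)=w(N,M+1)-w(N,M)$ satisfies

$$
\Delta(N,M)=\frac{N-2-M}{N-1}\Delta(N-2,M)+\frac{M}{N-1}\Delta(N-2,M-1)
$$

for $M\le N-2$, and it vanishes for larger $M$. For $N\le5$, direct evaluation gives $0\le\Delta\le1$. Since $\frac{N-2}{N-1}\le\sqrt{\frac{N-2}N}$, induction yields

$$
0\le\Delta(N,M)\le\sqrt{5/N}. \tag{7}
$$

*Part (a), the citizens' guarantee.* Each day the citizens vote for a player chosen by lottery, with two exceptions. When two players remain, each votes for the other. If exactly half of the players disobey a lottery, the citizens thereafter vote for those players in turn.

We use induction on $N$. By the monotonicity in (7), we may take $M$ to be the exact number of werewolves, and a self-kill cannot worsen the bound. The cases $M=0$ and $2M\ge N$ are trivial. If $2M<N-1$, the day's victim is uniform, which gives the last line of (2).

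Suppose $2M=N-1$. If $M=1$, the citizen wins with probability at least $1/2$. If $M\ge2$, the lottery picks a werewolf with probability $1/2$, and there are then two cases.

- The werewolves do not all vote for one other player. The target is eliminated, and the citizens win with probability at least $1-w(2M-1,M-1)\ge2^{-M}$.
- They all vote for one other player. They are then all exposed. Each of at most $M$ votes, including this one, removes a werewolf with probability at least $1/2$.

In both cases the overall winning probability is at least $2^{-(M+1)}$.

*Part (a), the werewolves' guarantee.* Against any $\sigma$, the werewolves kill uniformly random citizens and follow $\sigma$ by day until they are at least half of the living players. Given the public history and their number, they form a uniform subset of the living players. Their number therefore evolves as in the last line of (2).

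From parity onwards, with $M$ players on each side, they imitate the announcements and all vote for one citizen. The citizens must then win $M$ tie-breaks. This settles the case $M=1$.

For $M\ge2$, we also use the fact that on the first such day all $M$ citizens must vote for the same werewolf. Draw the votes that $\sigma$ prescribes for all $2M$ seats, and let $c_i$ be the number of seats other than $i$ that vote for $i$. Then $\sum_i c_i\le2M$ and $c_i\le2M-1$. The number of favourable sets of citizens is

$$
\sum_i\binom{c_i}M\le\max\left\{2,\binom{2M-1}M\right\}=\frac12\binom{2M}M .
$$

So the citizens win from parity with probability at most $2^{-(M+1)}$, as in (2).

*Part (b).* Let $\xi_N$ be the size of a $\lambda$-pack among $N$ players. For $N\ge6$, the last line of (2) describes the deletion of one uniform player out of $N-1$. The coupling in the proof of Claim 7(a), together with (5) and (7), therefore gives $\mathbb E\,w(N,\xi_N)\ge\mathbb E\,w(N-2,\xi_{N-2})$. Hence $\mathbb E\,w(N,\xi_N)\le\mathbb E\,w(n,\xi_n)$ for the $N$ and $n$ in the claim.

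With $\mu=\lambda\sqrt{N-1}$, the variable $\xi_N$ has mean in $[\mu-\lambda^2,\mu]$ and variance at most $\mu$. So $\mathbb E|\xi_N-\mu|\le\eta_N\sqrt N$, where $\eta_N=\sqrt\lambda N^{-1/4}+\lambda^2N^{-1/2}$. By (7),

$$
w(N,M)\le\mathbb E\,w(N,\xi_N)+\sqrt5(\delta+\eta_N),\qquad \mathbb E\,w(n,\xi_n)\le w(n,m)+\sqrt5\,\eta_n .
$$

Since $\eta_n\le\eta_N$, the result follows. ∎

### Two Facts about Families of Sets

We use the theorem of *Park* and *Pham* (2024, Theorem 1.1) in the following form.

**Theorem (Park and Pham).** *There is an absolute constant $K_0$ with the following property. Let $b\ge2$, and let $\mathcal U$ be a family of nonempty subsets of a finite set, each of size at most $b$. Suppose that a random set, containing each element independently with probability $p$, contains a member of $\mathcal U$ with probability less than $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal U$ contains a member of $\mathcal G$, and*

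$$
\sum_{G\in\mathcal G}\left(\frac p{K_0\log b}\right)^{|G|}\le\frac12 .
$$

The members of $\mathcal G$ are necessarily nonempty, and those of size greater than $b$ may be discarded.

The second fact says that such a family has a simple form once a few exceptions are avoided. For $0<\kappa\le1$, define the *weight* of a family by $\operatorname{wt}(\mathcal G)=\sum_{G\in\mathcal G}\kappa^{|G|}$.

**Claim 9.** *Let $\mathcal G$ be a family of nonempty subsets of a finite set, each of size at most $b$, with $\operatorname{wt}(\mathcal G)\le\Omega$, where $\Omega\ge1$. Put $H=b^24^b\Omega$. There are a set $Z$ with $|Z|\le H^b/\kappa$ and a family $\mathcal B$ with $\operatorname{wt}(\mathcal B)\le1/b$ that have the following property. If $F$ is disjoint from $Z$ and contains no member of $\mathcal B$, then there are disjoint pairs in $F$ such that every member of $\mathcal G$ contained in $F$ contains one of these pairs.*

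**Proof.** For nonempty $R$ and $1\le i\le b$, put

$$
d(R)=\sum_{G\in\mathcal G,\ G\supseteq R}\kappa^{|G\setminus R|},\qquad \mathcal G_i=\{R\ne\emptyset: d(R)\ge H^{1-i}\}.
$$

Then $\mathcal G\subseteq\mathcal G_1\subseteq\dots\subseteq\mathcal G_b$, and all members of these families have size at most $b$. Since $\sum_R\kappa^{|R|}d(R)\le2^b\Omega$, we have $\operatorname{wt}(\mathcal G_i)\le2^b\Omega H^{i-1}$.

Let $Z=\{x:\{x\}\in\mathcal G_b\}$. Then $\kappa|Z|\le\operatorname{wt}(\mathcal G_b)\le H^b$.

Let $\mathcal B$ consist of the unions $R\cup G$ with $1\le i<b$, $R\in\mathcal G_i$ and $G\in\mathcal G$, for which $R\cap G$ is nonempty and does not belong to $\mathcal G_{i+1}$. Grouping by $R'=R\cap G$ gives

$$
\operatorname{wt}(\mathcal B)\le\sum_{i<b}\ \sum_{R\in\mathcal G_i}\kappa^{|R|}\sum_{\substack{\emptyset\ne R'\subseteq R\\ R'\notin\mathcal G_{i+1}}}d(R')
\le\sum_{i<b}2^b\Omega H^{i-1}\cdot2^bH^{-i}\le\frac1b .
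$$

Now let $F$ be as in the statement. Let $F'$ be the union of the members of $\mathcal G$ contained in $F$. For $x\in F'$, let $I_x$ be the intersection of all $G\in\mathcal G$ with $x\in G\subseteq F$.

Starting from one such $G$ and shrinking the intersection strictly at each step, write $I_x=G_1\cap\dots\cap G_r$ with $r\le b$. Because $F$ contains no member of $\mathcal B$, induction on $i$ gives $G_1\cap\dots\cap G_i\in\mathcal G_i$. Hence $I_x\in\mathcal G_b$. As $x\notin Z$, we may choose $\pi(x)\in I_x\setminus\{x\}$.

The map $\pi:F'\to F'$ has no fixed point. Every member of $\mathcal G$ contained in $F$ is closed under $\pi$, so it contains a cycle of $\pi$. The cycles are disjoint and have length at least two. Choose one pair from each cycle. ∎

### Proof of Claim 8

Let $h$ be a nightfall position with $N\ge(T/\lambda)^{b^3}$ living players, after which at most $j$ lottery days can occur. Throughout, $b_0$ is sufficiently large. Put

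$$
s=\lfloor N/(2b)\rfloor,\qquad N_1=N-2s,
$$

and let $N_2\in\{T,T+1\}$ have the parity of $N$. Then $N_1\ge(1-1/b)N>N_2$.

Call a nightfall position *quiet* if it has $N_2$ living players and is reached from $h$ without a lottery day. Call a set $U\subseteq F(h)$ *good* if $|U|\le b$ and $V_h(U)\ge1-1/(2b)$.

**Step 1: Good sets can avoid any system of pairs.** Let $g$ be quiet, and fix disjoint pairs in $F(g)$. We show that $F(g)$ contains a good set that contains none of the pairs.

Continue the rehearsal from $g$, killing the lowest-numbered living player each night. Stop when exactly $b$ players are alive, or when a lottery day is about to begin with $X>b$ players. In either case, the werewolves can reach this position from $h$ with certainty.

In the first case, remove one member of each pair whose members are both alive. Since $b$ is odd, the remaining set $U$ is a strict majority of the $b$ living players. By (V2) and (V3), $V_h(U)=1$.

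If $T=b$, the first case occurs before any further day is played. So in the second case $j=1$, and no lottery day can follow this one. By Claim 3, the next nightfall has a random set $S$ with $|S|\ge X/2$. By (V3),

$$
V_h(U)\ge\mathbb P(S\cap U\ne\emptyset)
$$

for every subset $U$ of the $X$ living players.

Build $U$ greedily from the empty set, stopping early if $\mathbb P(S\cap U=\emptyset)=0$. While $|U|<b/4$, fewer than $X/4$ players are paired with a member of $U$. On the event $S\cap U=\emptyset$, the set $S$ therefore contains at least $X/4$ players who are neither in $U$ nor paired with a member of $U$. By averaging, one such player lies in $S$ with conditional probability at least $1/4$. Add that player to $U$.

The final set has size at most $\lceil b/4\rceil$ and contains no pair. It misses $S$ with probability at most $(3/4)^{b/4}\le1/(2b)$, so it is good.

**Step 2: The werewolves try to provoke a lottery.** For $Z\subseteq F(h)$ with $|Z|\le s$, define the *$Z$-rehearsal* from $h$ as follows.

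- On each of the first $s$ nights, kill the lowest-numbered living member of $Z$. If there is none, kill the lowest-numbered living player.
- On later nights, kill a uniformly random living player.
- Stop at the nightfall after the first lottery day, or at the nightfall with $N_2$ players, whichever comes first.

Let $h'$ be the final position. Apply Claim 7(b) in the first $s$ rounds and Claim 7(a) afterwards. The factors from Claim 7(b) have product at least $N_1/N\ge1-1/b$, so

$$
D(h,\lambda)\le\mathbb E\,D\big(h',(1-1/b)\lambda\big).
$$

If $h'$ is not quiet, it has at least $T$ living players, and at most $j-1$ lottery days can follow it. So the required bound on $D(h,\lambda)$ holds if some $Z$-rehearsal ends in a quiet position with probability at most $1/b$. We may therefore assume that

$$
\text{every $Z$-rehearsal ends in a quiet position with probability greater than } 1/b. \tag{8}
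$$

We also record a survival bound. Put $\kappa=2\sqrt{T/N}\le1$. A set $B$ of living players survives a uniform kill among $i$ players with probability $1-|B|/i\le(1-1/i)^{|B|}$. Since $(1-1/i)^2\le(i-1)/(i+1)$,

$$
\prod_{i=N_2+2,\,N_2+4,\dots,N_1}\left(1-\frac1i\right)\le\sqrt{\frac{N_2+1}{N_1+1}}\le\kappa .
$$

Hence, in every $Z$-rehearsal and for every set $B$,

$$
\mathbb P\big(h'\text{ is quiet and }B\subseteq F(h')\big)\le\kappa^{|B|}. \tag{9}
$$

**Step 3: If no lottery can be provoked, the werewolves are likely to win.** A $\lambda$-pack is the union of $b$ independent $(\lambda/b)$-packs. We show that each of these contains a good set with probability at least $1/2$. By (V1), this gives

$$
D(h,\lambda)\le2^{-b}+\frac1{2b}\le\frac1b,
$$

which completes the proof.

Suppose otherwise. A $(\lambda/b)$-pack contains each player with probability

$$
p=1-\exp\left(-\frac{\lambda\sqrt{N-1}}{bN}\right)\ge\frac{\lambda}{4b\sqrt N}.
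$$

Put $q=p/(K_0\log b)$. The theorem of Park and Pham gives a family $\mathcal G$ of nonempty sets of size at most $b$ such that every good set contains a member of $\mathcal G$, and $\sum_{G\in\mathcal G}q^{|G|}\le1/2$.

Put $Y=T/\lambda\ge b$. For large $b$,

$$
\frac\kappa q\le\frac{8K_0\,b\,(\log b)\sqrt T}{\lambda}\le Y^2 ,
$$

so $\operatorname{wt}(\mathcal G)\le\Omega:=Y^{2b}$. Take $Z$ and $\mathcal B$ from Claim 9. Since $H=b^24^bY^{2b}\le Y^{3b}$ and $N\ge Y^{b^3}$,

$$
|Z|\le Y^{3b^2}\sqrt N\le N^{1/2+3/b}\le\frac N{2b}.
$$

So the $Z$-rehearsal is defined.

By (9), the probability that it ends in a quiet position whose living set contains a member of $\mathcal B$ is at most $\operatorname{wt}(\mathcal B)\le1/b$. By (8), it can therefore end in a quiet position $g$ for which $F(g)$ contains no member of $\mathcal B$. All members of $Z$ are dead at $g$.

Claim 9 now gives disjoint pairs in $F(g)$ such that every member of $\mathcal G$ inside $F(g)$ contains a pair. Every good subset of $F(g)$ then contains a pair, which contradicts Step 1. ∎
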